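# Counting the Tracks: Lifespan-Constrained Schedule Completion on Bidirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the schedule completion problem of Döring, Mohrin, and Skretas, $k$ temporally edge disjoint walks must cover a set $D$ of time-stamped edges of a static network. They solve the variant in which each walk lives for at most $h$ steps in polynomial time on every fixed bidirected star. We ask which property of a connected bidirected network determines the cost of this variant. The answer is its number $m$ of directed edges.

We solve an instance $\mathcal I$ on any bidirected, or even Eulerian, network in time $f(m)\cdot\min(h,|D|)^{m+O(\sqrt m)}\cdot|\mathcal I|^{O(1)}$. Under the Strong Exponential Time Hypothesis, no connected bidirected network lets the exponent of $h$ drop below $m-O(m^{2/3})$ while the degree of the last factor stays bounded. The variant is also NP-hard on bidirected stars and on bidirected paths of unbounded size. Finally, the variant that bounds the length of the walks is solvable in polynomial time on a single bidirected edge and, unless $\mathrm P=\mathrm{NP}$, on no other connected bidirected network.

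## 1 Introduction

A rail network is built once and then serves many timetables. It is therefore natural to fix the network and ask how expensive it is to plan on it. We study this question for **Temporally Edge Disjoint Schedule Completion** (TEDSC), introduced by Döring, Mohrin, and Skretas (2026).

The input is a directed graph $G$, called the *network*, and a *draft schedule* $D$. Each demand $(u,v,t)\in D$ asks for a train on the edge $(u,v)$ in time step $t$. Trains may also use edges that are not demanded, but no two may use the same edge in the same step. The variant $\tau$-TEDSC models working-time rules by bounding the *lifespan* of each train. The variant $\ell$-TEDSC bounds its *length*, the number of edges it traverses.

> **$\chi$-TEDSC** ($\chi\in\{\ell,\tau\}$)
>
> *Input:* Network $G$, draft schedule $D$, integers $k$ and $h$.
>
> *Problem:* Can $D$ be covered by at most $k$ temporally edge disjoint walks $p$, each with $\chi(p)\le h$?

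Döring et al. show that the two variants behave differently on small networks. The length variant is hard already on the bidirected path with three vertices. The lifespan variant is solvable in time $|\mathcal I|^{O(n)}$ on the bidirected star with $n$ vertices. Their proof depends on the shape of the star, and they ask whether the result extends to trees.

This leads to a more basic question: *does the shape of a bidirected network affect the complexity of $\tau$-TEDSC at all?* One might expect a single hub, a single line, or small treewidth to help. We show that, under standard assumptions and up to lower-order terms in the exponent of $h$, all connected bidirected networks with the same number of edges are equally hard.

Section 2 fixes notation, and Section 3 collects the properties of bidirected networks that we need. Section 4 proves the lower bounds and Section 5 gives the algorithms. Section 6 lists open questions.

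### 1.1 Our Contribution

Throughout, $n$ is the number of vertices and $m$ the number of directed edges of $G$. Our algorithm needs only that in-degree equals out-degree at every vertex.

**Result 1.** *On Eulerian networks, $\tau$-TEDSC can be decided in time $2^{O(m^{3/2}\log m)}\cdot\min(h,|D|)^{m+5\lceil\sqrt m\rceil+1}\cdot|\mathcal I|^{O(1)}$.*

This answers the question about fixed bidirected trees. It also improves the exponent on large stars, where the algorithm of Döring et al. tracks up to $11m$ walks at once. To get the leading term $m$, we process the time steps out of chronological order.

Our main result shows that this leading term is optimal for each network separately.

**Result 2.** *Fix a connected bidirected network $G$, and suppose that $\tau$-TEDSC on $G$ can be decided in time $O(h^{\beta}|\mathcal I|^{\gamma})$, where $\beta\ge0$ and $\gamma\ge1$. Unless SETH fails, $\beta+3\gamma\ge m-2m^{2/3}-1$, and even $\beta+3\gamma\ge m-1$ if $G$ is bipartite.*

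Thus, if $\gamma$ is any sufficiently large absolute constant, the optimal exponent of $h$ under SETH is $(1\pm o(1))m$. The reduction cannot build gadgets into the network, so it encodes everything in the start times of the walks. The same reduction classifies all classes of connected bidirected networks, counted up to isomorphism.

**Result 3.** *Let $\mathcal C$ be a class of connected bidirected networks. Unless ETH fails, $\tau$-TEDSC on $\mathcal C$ is in $\mathrm P$ if and only if $\mathcal C$ is finite. If $\mathcal C$ is infinite and recursively enumerable, the problem is XNLP-complete parameterized by $n$. It is NP-hard on bidirected stars and on bidirected paths.*

For the length variant, the reduction of Döring et al. leaves only one connected bidirected network undecided. We settle it. Table 1 gives an overview.

**Result 4.** *$\ell$-TEDSC on a single bidirected edge can be decided in polynomial time.*

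| Connected bidirected networks | $\ell$-TEDSC | $\tau$-TEDSC |
|---|---|---|
| a single edge | **in P** | in P |
| a fixed network with $n\ge3$ | NP-hard | **in P; optimal exponent of $h$ is $(1\pm o(1))m$ under SETH** |
| all stars, or all paths | NP-hard | **NP-hard; XNLP-complete in $n$** |

*Table 1: Bold entries are new. The others follow from Döring et al. (2026).*

### 1.2 Related work

The closest work is that of Döring, Mohrin, and Skretas (2026). Their hardness proofs for $\tau$-TEDSC encode the input in the network, and to our knowledge no lower bound was known on stars, paths, or a fixed bidirected network. We reuse two of their ideas: searching a graph of states, and sending walks through a demand-free period one after another.

Deligkas et al. (2025) cover the edges of a temporal graph exactly, without additional edges or lifespan bounds. Chakraborty et al. (2024), Cioni et al. (2026), and Par (2026) cover vertices by temporal paths, also on restricted underlying graphs. Klobas et al. (2023) and Kunz, Molter, and Zehavi (2023) study temporally disjoint walks between prescribed terminals. In driver scheduling, the lifespan bound is known as a spread-time constraint (Fischetti, Martello, and Toth 1987). Jobs there have arbitrary lengths and cannot be interrupted, whereas our demands take one step.

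Lower bounds for every class of graphs are familiar from constraint satisfaction (Grohe 2007; Marx 2010). Our reduction starts from the counter machines of Bodlaender et al. (2021). Their reductions also store a counter as the offset of a chain that can slip in only one direction. For the SETH bound, we group variables as Pătraşcu and Williams (2010) do, and we repeat the formula until a monotone encoding is stable, as Lokshtanov, Marx, and Saurabh (2018) do. Our algorithm uses the rotation argument behind the cycle lemma (Dvoretzky and Motzkin 1947).

## 2 Preliminaries

All intervals are intervals of integers, and $[a]=[1,a]$. Networks have no loops, parallel edges, or isolated vertices. A network is *bidirected* if it contains the reverse of each of its edges. It is *Eulerian* if every vertex has equal in-degree and out-degree. Bidirected networks are Eulerian, and Eulerian networks satisfy $n\le m$. Time steps and $h$ are encoded in binary, and $|\mathcal I|$ is the encoding length of an instance.

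### 2.1 Temporal Walks

A *temporal edge* is a triple $(u,v,t)$ with $(u,v)\in E(G)$ and $t\ge 1$. A *temporal walk* $p$ is a sequence of temporal edges with strictly increasing time steps whose underlying edges form a walk. Its length $\ell(p)$ is the number of its edges. If its first and last steps are $t$ and $t'$, then $p$ *starts* at $t$ and has lifespan $\tau(p)=t'-t+1$.

A *schedule* is a set of walks that are temporally edge disjoint (TED), meaning that no two share a temporal edge. Moves before the first demand or after the last demand can always be dropped. A step is *relevant* if it has a demand.

For $\tau$-TEDSC, we say that a walk starting at $t$ is *alive* during $[t,t+h)$ and *expires* at $t+h$, even if it stops moving earlier. A *minimum schedule* covers $D$ with the least possible number $\mathrm{OPT}$ of walks of lifespan at most $h$.

A step $t=\rho h+\varphi$ with $0\le\varphi<h$ lies in *round* $\rho$ and has *phase* $\varphi$. Every walk is alive in exactly one step of each phase.

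### 2.2 Satisfiability and XNLP

The Exponential Time Hypothesis (ETH) gives a constant $\delta>0$ such that 3-SAT with $\nu$ variables has no $2^{\delta\nu}\cdot\mathrm{poly}$ time algorithm. The Strong Exponential Time Hypothesis (SETH) implies that CNF-SAT has no $2^{(1-\varepsilon)\nu}\cdot\mathrm{poly}$ time algorithm for any $\varepsilon>0$ (Impagliazzo and Paturi 2001).

A problem with parameter $\kappa$ is in XNLP if it can be decided nondeterministically in time $f(\kappa)|\mathcal I|^{O(1)}$ and space $f(\kappa)\log|\mathcal I|$, for a computable $f$. Hardness refers to parameterized reductions that use space $f(\kappa)+O(\log|\mathcal I|)$. An XNLP-hard problem is $\mathrm W[t]$-hard for every $t$ (Bodlaender et al. 2021).

## 3 Schedule Completion on Bidirected Networks

We need two facts. First, $m$ walks can use all edges in every step, which limits the number of walks in a minimum schedule. Second, almost $m$ walks can be kept moving in two groups that never meet.

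### 3.1 Few walks start in each round

**Lemma 3.1.** *Let $G$ be Eulerian, let $S$ be a minimum schedule, and let $q\ge1$ be an integer. In any interval of $qh$ steps, at most $(q+1)m$ walks of $S$ start.*

*Proof.* Let the interval be $I=[t,t+qh)$ and put $J=[t,t+(q+1)h)$. Delete from $S$ all temporal edges with a step in $J$. The walks that start in $I$ vanish. A walk that starts before $I$ loses a suffix, and a walk that starts after $I$ loses a prefix. So what remains is a schedule.

Decompose $E(G)$ into directed cycles. Place one walk on each edge and let it follow its cycle without waiting throughout $J$. These $m$ walks use every temporal edge in $J$ exactly once. Cut each of them into $q+1$ pieces of lifespan at most $h$ and add the pieces to the schedule. It covers $D$ again. Since $S$ is minimum, at most $(q+1)m$ walks vanished. ∎

### 3.2 Shuttles and splits

Let $G$ be bidirected. The *shuttle* of an edge $e=(u,v)$ uses $(u,v,t)$ for even $t$ and $(v,u,t)$ for odd $t$. A walk *rides* $e$ in step $t$ if it uses the temporal edge of this shuttle. Shuttles of distinct edges are TED.

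**Definition 3.2 (Split).** A *split* consists of disjoint sets $E_0,E_1\subseteq E(G)$, called its *sides*, such that

1. no edge of $E_0$ has the same tail or the same head as an edge of $E_1$, and
2. some edge $e_0\in E_0$ has its reverse $e_1$ in $E_1$.

The *size* of the split is $|E_0|+|E_1|$.

**Observation 3.3.**

(a) *If a walk rides edges of a split in two consecutive steps, then both edges are on the same side.*

(b) *A walk that rides $e_0$ in step $t-1$ and waits in step $t$ can ride $e_1$ in step $t+1$.*

*Proof.* A shuttle begins even steps on the tail of its edge and odd steps on the head. In (a), both shuttles begin the second step on the same vertex, so their edges have the same tail or the same head. In (b), the shuttle of $e_1$ begins step $t+1$ where the shuttle of $e_0$ begins step $t$. ∎

**Lemma 3.4.** *Every bidirected network has a split of size at least $m-2m^{2/3}$. Every bipartite one has a split of size $m$.*

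*Proof.* Let $(X,Y)$ be a partition of the vertices with at least one crossing edge. The edges from $X$ to $Y$ and the edges from $Y$ to $X$ form a split. This proves the second statement.

Call a vertex *heavy* if it has more than $m^{2/3}$ neighbors. There are fewer than $m^{1/3}$ heavy vertices.

Suppose that some edge $(u,v)$ has no heavy endpoint. Let $E_0=\{(u,v)\}$, and let $E_1$ consist of all edges whose tail is not $u$ and whose head is not $v$. Then $(v,u)\in E_1$, and this split misses at most $2m^{2/3}$ edges.

Otherwise, let $X$ be the set of heavy vertices and $Y$ its complement. The resulting split misses only the edges inside $X$, and there are fewer than $m^{2/3}$ of those. ∎

## 4 Hardness on Every Connected Bidirected Network

All our lower bounds come from one reduction, which starts from the following problem. A *clause* is a set $C\subseteq[K]\times[N]$. A vector $x\in[N]^K$ *satisfies* $C$ if $(i,x_i)\in C$ for some $i$.

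> **Monotone Counters**
>
> *Input:* Positive integers $K$ and $N$ in unary, clauses $C_1,\dots,C_s$.
>
> *Problem:* Are there vectors $x^1\le\dots\le x^s$ in $[N]^K$ such that each $x^j$ satisfies $C_j$?

**Proposition 4.1 (Bodlaender et al. 2021, Section 3.3).** *Monotone Counters is XNLP-hard parameterized by $K$.*

Their problem, Accepting NNCCM, has $K$ nondecreasing counters with a range given in unary, and a sequence of checks of the form "$x_i\ne a$ or $x_{i'}\ne a'$". Such a check is the clause $\{(i,b):b\ne a\}\cup\{(i',b):b\ne a'\}$.

**Lemma 4.2.** *Given $K$ and a CNF formula with $\nu$ variables and $\mu$ clauses, one can construct an equivalent instance of Monotone Counters with $N=2^{\lceil\nu/K\rceil}$ and $s=KN\mu$ in time $N^2\cdot\mathrm{poly}(K,\nu,\mu)$.*

*Proof.* Divide the variables into $K$ groups of size at most $\lceil\nu/K\rceil$. Let the values of counter $i$ encode the assignments to group $i$. Turn each clause of the formula into the set of pairs $(i,a)$ for which assignment $a$ to group $i$ satisfies it. Repeat the whole list $KN$ times.

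A satisfying assignment gives a constant solution. Conversely, a nondecreasing sequence in $[N]^K$ changes fewer than $KN$ times. So it is constant on one copy of the list, where it encodes a satisfying assignment. ∎

### 4.1 Reduction from Monotone Counters

We represent each counter by a relay of walks, one per round. Its value is given by the phase at which one walk replaces the previous one. Since walks expire, replacements can move to earlier phases but essentially not to later ones, so the counter is monotone.

A clause is tested by a *flag walk*, which must begin on side $0$ of a split and end on side $1$. For each pair in the clause we omit one demand. The flag walk can use this pause to change sides if a replacement happens at that moment.

**Theorem 4.3.** *Let $G$ be a connected bidirected network, given with a split of size at least $K+1$. From an instance of Monotone Counters with $K$ counters, one can compute in logarithmic space an equivalent $\tau$-TEDSC instance $(G,D,k,h)$ with $h=mn+2KN+2$ and $|D|=O(K^2Nsh)$.*

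*Proof.* Choose distinct edges $e_0,e_1,\dots,e_K$ of the split, with $e_0$ and $e_1$ as in Definition 3.2.

Replace each clause by $2KN$ consecutive copies, and put the clause $\{(1,1)\}$ in front. Call the resulting list $C'_1,\dots,C'_{s'}$, where $s'=2KNs+1$. Set
$$g_i=mn+1+2Ni\quad(0\le i\le K),\qquad h=g_K+1,\qquad Z=2s',\qquad k=s'(2K+1).$$

The *window* of counter $i$ is the set of phases $W_i=[g_{i-1}+1,g_i]$. For $a\in[N]$, put $\pi(i,a)=g_i-2(a-1)$ and call $\{\pi(i,a)-1,\pi(i,a)\}$ the *cell* of $(i,a)$. These cells partition $W_i$, and larger values have earlier cells.

We use the rounds $0,\dots,Z$. Round $2j-1$ *tests* the clause $C'_j$. Its steps of phase $\pi(i,a)-1$ with $(i,a)\in C'_j$ are called *dips*. No two dips are consecutive.

To *demand* an edge in a step means to add the temporal edge of its shuttle to $D$. The demands are as follows.

- In an odd round, demand $e_0,\dots,e_K$ in every step, except that $e_0$ is not demanded in dips.
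- In an even round $\rho>0$, demand all of these edges except $e_1$ at phase $0$.
- In an even round, demand $e_i$ for each $i\in[K]$ at all phases $\varphi\ge g_0$. In round $0$, do so only for $\varphi\ge g_i$. In round $Z$, do so only for $\varphi\le g_{i-1}$.

Note that even rounds have no demands at the phases $1,\dots,mn$. The bounds on size and space are immediate.

($\Rightarrow$) A solution extends to a solution $x^1\le\dots\le x^{s'}$ for the new list with $x^1=(1,\dots,1)$. Put
$$c_i^\rho=\rho h+\pi(i,x^j_i)\quad\text{for }\rho\in\{2j-2,2j-1\},\qquad c_i^Z=Zh+g_{i-1}+1.$$
Counter $i$ consists of $Z$ walks, on duty during the intervals $[c_i^\rho,c_i^{\rho+1})$ for $0\le\rho<Z$. By monotonicity, each interval has at most $h$ steps. Each odd round also gets a flag walk, which is on duty for exactly that round. This makes $KZ+s'=k$ walks. Unless stated otherwise, a walk keeps riding its edge, and a new walk of a counter continues on the edge of its predecessor.

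We maintain the following invariant. When round $2j-1$ begins, the counters ride $e_1,\dots,e_K$ in some order, and the counter $i$ on $e_1$ satisfies $(i,x_i^j)\in C'_j$. For $j=1$, we achieve this by letting each counter $i$ ride $e_i$ from step $c_i^0=g_i$ on.

Consider round $2j-1$. Let $i$ be the counter on $e_1$ and put $t=c_i^{2j-1}$. Then $t-1$ is a dip. The flag walk rides $e_0$ up to step $t-2$, waits in step $t-1$, and rides $e_1$ for the rest of the round. This is possible by Observation 3.3(b). The old walk of counter $i$ rides $e_1$ up to step $t-1$, and the new one starts on $e_0$ in step $t$. This covers the whole round and also phase $0$ of the next round.

During the phases $1,\dots,mn$ of that next round, no walk is replaced. The counters travel one after another along shortest paths, which takes at most $K(n-1)\le mn$ steps. So from phase $g_0$ on, they can ride $e_1,\dots,e_K$ in any order we choose. We choose an order that restores the invariant. In round $Z$, we put each counter $i$ on $e_i$, where it stays up to phase $g_{i-1}$. The walks are TED and cover $D$.

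($\Leftarrow$) Let $S$ be a schedule of at most $k$ walks of lifespan at most $h$ that covers $D$.

**Claim 4.3.1.** *Exactly one walk starts at phase $0$ of each odd round. Exactly one walk starts in each window of each round $0,\dots,Z-1$. There are no other walks.*

Call $0,g_0,\dots,g_K$ the *guard phases*. Steps with these phases are never dips, and they have the following numbers of demands.

| round | phase $0$ | phase $g_i$ |
|---|---|---|
| $0$ | $0$ | $i$ |
| odd | $K+1$ | $K+1$ |
| even, strictly between $0$ and $Z$ | $K$ | $K$ |
| $Z$ | $K$ | $K-i$ |

Each guard phase thus has exactly $k$ demands in total, and each walk is alive in only one step of that phase. Hence, in every guard step $t$, every alive walk covers a demand, and the number $A(t)$ of alive walks equals the number of demands.

Let $t'<t$ be consecutive guard steps, and let $b(t)$ count the starts in $(t',t]$. Then
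$$b(t)-b(t-h)=A(t)-A(t').$$
We read the right-hand side off the table.

- If $t$ has phase $g_i$ with $i\ge1$, it is $+1$ in round $0$, $-1$ in round $Z$, and $0$ otherwise.
- If $t$ has phase $g_0$, it is always $0$.
- If $t$ has phase $0$, it is $+1$ in rounds $1,3,\dots,Z-1$, $-1$ in rounds $2,4,\dots,Z$, and $0$ otherwise.

Since $b(t)=0$ for $t\le0$, the claim follows by summation.

We call the walks that start at phase $0$ flag walks, and those that start in $W_i$ the walks of counter $i$. For $0\le\rho<Z$, let $\psi_i^\rho\in W_i$ be the phase at which the walk of counter $i$ starts in round $\rho$. Let $y_i^\rho$ be the value whose cell contains $\psi_i^\rho$.

**Claim 4.3.2.** *If $\psi_i^\rho>\psi_i^{\rho-1}$, then $\rho$ is odd, $y_i^\rho=y_i^{\rho-1}$, and $y^\rho$ satisfies the clause tested in round $\rho$.*

Consider a step of round $\rho$ with phase in $[\psi_i^{\rho-1},\psi_i^\rho)$. No walk of counter $i$ is alive, and every other counter has exactly one alive walk. If $\rho$ were even, $K-1$ walks would face $K$ demands. So $\rho$ is odd, $K$ walks are alive, and the step must be a dip.

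Dips are not consecutive. Therefore $\psi_i^{\rho-1}=\pi(i,a)-1$ and $\psi_i^\rho=\pi(i,a)$ for some pair $(i,a)$ of the tested clause. This proves the claim. In particular, $y^0\le y^1\le\dots\le y^{Z-1}$.

**Claim 4.3.3.** *If $\rho$ is odd and $\psi^\rho=\psi^{\rho-1}$, then $y^\rho$ satisfies the clause tested in round $\rho$.*

Suppose that it does not. The *side* of a walk in a step is the side of the demand that it covers there. By Observation 3.3(a), a walk that covers demands in two consecutive steps keeps its side.

The steps $\rho h-1$ and $\rho h$ are guard steps. Their alive walks differ only by the flag walk, and their demanded edges differ only by $e_0$. The other walks keep their sides, so the flag walk begins the round on side $0$. The same argument applies to the guard steps $(\rho+1)h-1$ and $(\rho+1)h$, whose demanded edges differ only by $e_1$. So the flag walk ends the round on side $1$.

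Since $\psi^\rho=\psi^{\rho-1}$, exactly $K+1$ walks are alive in every step of the round. In a step that is not a dip, all of them cover demands. Hence the flag walk can change sides only across a dip $t$.

The phases of $t$ and $t+1$ form the cell of a pair in the clause. As the clause is not satisfied, no walk starts or expires at $t$ or $t+1$. So the same $K+1$ walks are alive in the steps $t-1$, $t$, and $t+1$. At least $K$ of them cover demands in all three steps and keep their sides. The steps $t-1$ and $t+1$ have equally many demands on each side, so the remaining walk keeps its side too. Thus the flag walk never changes sides, a contradiction. This proves the claim.

Now consider the $2KN$ rounds that test the copies of an original clause $C_j$. Suppose that $y^\rho$ satisfies $C_j$ in none of them. By Claim 4.3.2, no $\psi_i$ increases in these rounds or in the even rounds between them. By Claim 4.3.3, the sum $\sum_i\psi_i$ then decreases in each of the $2KN$ testing rounds. But this sum can decrease by at most $K(2N-1)$ overall.

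So some round $\rho_j$ that tests $C_j$ has $y^{\rho_j}$ satisfying $C_j$. The vectors $y^{\rho_1}\le\dots\le y^{\rho_s}$ form a solution. ∎

### 4.2 Lower Bounds

**Theorem 4.4.** *Fix a connected bidirected network $G$, and suppose that $\tau$-TEDSC on $G$ can be decided in time $O(h^\beta|\mathcal I|^\gamma)$, where $\beta\ge0$ and $\gamma\ge1$.*

(a) *Unless SETH fails, $\beta+3\gamma\ge m-2m^{2/3}-1$, and $\beta+3\gamma\ge m-1$ if $G$ is bipartite.*

(b) *Unless ETH fails, $\beta+3\gamma\ge cm$ for a constant $c>0$ that does not depend on $G$.*

*Proof.* Let $K+1$ be the largest size of a split of $G$. Apply Lemma 4.2 and Theorem 4.3 to a formula with $\nu$ variables and $\mu$ clauses. As $G$ is fixed, we have $h=O(N)$, and writing down the instance takes time $N^3\cdot\mathrm{poly}(\nu,\mu)$. Since $\gamma\ge1$, we decide the formula in total time
$$N^{\beta+3\gamma}\cdot\mathrm{poly}(\nu,\mu)=2^{(\beta+3\gamma)\nu/K}\cdot\mathrm{poly}(\nu,\mu).$$

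SETH forces $\beta+3\gamma\ge K$, and Lemma 3.4 gives (a). ETH forces $\beta+3\gamma\ge\delta K$. For $m\ge64$, Lemma 3.4 gives $K\ge m/2-1\ge m/4$. For $m<64$, we have $\beta+3\gamma\ge3\ge m/64$. This proves (b). ∎

**Corollary 4.5.** *Let $\mathcal C$ be an infinite class of connected bidirected networks. Unless ETH fails, $\tau$-TEDSC on $\mathcal C$ is not in $\mathrm P$. If $\mathcal C$ is recursively enumerable, the problem is XNLP-hard parameterized by $n$.*

*Proof.* The first statement follows from Theorem 4.4(b), since $m$ is unbounded on $\mathcal C$.

For the second, take an instance of Monotone Counters. Enumerate $\mathcal C$ until a network with a split of size at least $K+1$ appears. By Lemma 3.4, this search ends. Its space and its result depend only on $K$. Now apply Theorem 4.3 and Proposition 4.1. ∎

**Corollary 4.6.** *$\tau$-TEDSC is NP-hard on bidirected stars and on bidirected paths, even if all numbers are encoded in unary.*

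*Proof.* Apply Lemma 4.2 with $K=\nu$, so that $N=2$. Then apply Theorem 4.3 to the star or the path with $K+1$ vertices. It is bipartite, so it has a split of size $2K\ge K+1$. All resulting numbers are polynomially bounded. ∎

## 5 Exact Algorithms

In Sections 5.1 and 5.2, $G$ is Eulerian and we consider $\tau$-TEDSC. By Lemma 3.1, at most $2m$ walks of a minimum schedule are alive at once. A chronological search that stores their start times therefore has exponent $2m$. To match Theorem 4.4, we first describe schedules by constraints on pairs of steps. We then check these constraints in a better order. Section 5.3 treats the length variant.

### 5.1 Describing Schedules by Logs

Let $R$ be the set of relevant steps and put $T=R\cup\{t+h:t\in R\}$.

A *placement* is a list of at most $2m$ vertices. In a *move*, every entry of a placement either stays or follows an edge, and no edge is used twice. There are $m^{O(m)}$ placements, so all distances between them under moves can be computed in time $m^{O(m)}$.

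**Definition 5.1 (Log).** A *record* for $t\in T$ is a tuple $(X_t,d_t,b_t,Y_t)$ of two placements and two numbers in $[0,2m]$. We require that $Y_t$ arises from $X_t$ by deleting the first $d_t$ entries, appending $b_t$ entries, and making one move that uses all edges demanded in step $t$. We also require that $b_t=0$ unless $t\in R$, that $d_t=0$ unless $t-h\in R$, and that $X_t$ is empty for $t=\min T$.

A *log* consists of one record for each $t\in T$ such that

- **(L1)** for consecutive elements $t<t'$ of $T$, at most $t'-t-1$ moves turn $Y_t$ into $X_{t'}$, and
- **(L2)** $d_{t+h}=b_t$ for all $t\in R$.

The *cost* of a log is $\sum_t b_t$. We set $b_t=0$ for $t\notin T$.

**Lemma 5.2.** *Every log has cost at least $\mathrm{OPT}$. Some log of cost $\mathrm{OPT}$ satisfies $\sum_{t\in I}b_t\le(q+1)m$ for every $q\ge1$ and every interval $I$ of $qh$ steps.*

*Proof.* In a log, entries are deleted in the order in which they were appended. By (L2), the number of deletions up to step $t+h$ equals the number of entries appended up to step $t$, for every $t$. So each entry is deleted exactly $h$ steps after it was appended. The trajectories of the entries are thus TED walks of lifespan at most $h$ that cover $D$.

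Conversely, take a minimum schedule and remove from each walk the part before its first demand. The schedule stays minimum, and all its walks start in $R$ and expire in $T$. Order the walks by start time, and let each wait on its last vertex until it expires.

Let $X_t$ list the positions, before step $t$, of the walks alive in step $t-1$. Let $Y_t$ list the positions, after step $t$, of the walks alive in step $t$. Let $b_t$ and $d_t$ count the walks that start and expire at $t$. Lemma 3.1 gives the claimed bound on the $b_t$. For $q=1$, it also shows that the lists have at most $2m$ entries. So these records form a log of cost $\mathrm{OPT}$. ∎

**Corollary 5.3.** *On Eulerian networks, $\tau$-TEDSC parameterized by $n$ is in XNLP.*

*Proof.* Guess the records in chronological order and check (L1) and (L2). We store the last record, the cost so far, and the pairs $(t,b_t)$ with $b_t>0$ for which $t+h$ is still to come. There are at most $2m$ such pairs. A step of $T$ is stored as a pointer to a demand and one bit, and the arithmetic on steps needs only logarithmic space. ∎

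### 5.2 Sweeping by Phase

Put $q=\lceil\sqrt m\rceil$. We process the elements of $T$ one at a time. Given the set $P\subseteq T$ of processed steps, call $t\in R$ *open* if exactly one of $t$ and $t+h$ lies in $P$. The open steps with $b_t>0$ are the ones we must remember.

Call $P$ *compact* if, for some $t_0\in T$, it consists of all elements of $T$ before $t_0$ together with the elements of $T$ in at most $2q$ subintervals of $[t_0,t_0+qh)$.

Lemma 3.1 allows $2m$ starts in a single round, but only about $m$ per round on average. We therefore pass from one round with few starts to the next, handling the rounds in between one phase at a time.

**Lemma 5.4.** *For the log of cost $\mathrm{OPT}$ from Lemma 5.2, the set $T$ can be ordered such that every prefix is compact and has at most $m+q+1$ open steps $t$ with $b_t>0$.*

*Proof.* Let $B_\rho$ be the sum of the $b_t$ over round $\rho$. Call the round *light* if $B_\rho\le m+q$. Since $(q+1)m/q\le m+q$, any $q$ consecutive rounds include a light one. Round $-1$ is light.

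We order all steps and afterwards drop those outside $T$. Suppose that exactly the steps up to the end of a light round $\rho$ have been listed. Let $\rho'\le\rho+q$ be the next light round. For a set $\Phi$ of phases, put
$$\Delta(\Phi)=\sum_{\varphi\in\Phi}\bigl(b_{\rho'h+\varphi}-b_{\rho h+\varphi}\bigr).$$
Choose $\varphi_0\in[0,h]$ that maximizes $\Delta([0,\varphi_0))$. Treat the phases in the order $\varphi_0,\dots,h-1,0,\dots,\varphi_0-1$. For each phase, list its steps in the rounds $\rho+1,\dots,\rho'$ in increasing order. Then continue from round $\rho'$ in the same way.

At any moment, the listed steps form at most two intervals in each of the rounds $\rho+1,\dots,\rho'$. So the prefix is compact, with $t_0$ the first element of $T$ after round $\rho$. If there is no such element, the prefix is $T$, which is compact too.

Let $\Phi$ be the set of finished phases. For a finished phase, only its step in round $\rho'$ can be open. For a phase not yet begun, only its step in round $\rho$ can be open. The current phase has at most one open step. So the number of open steps with $b_t>0$ is at most
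$$1+\sum_{\varphi\notin\Phi}b_{\rho h+\varphi}+\sum_{\varphi\in\Phi}b_{\rho'h+\varphi}=1+B_\rho+\Delta(\Phi).$$

If $\Phi=[\varphi_0,\varphi)$, then $\Delta(\Phi)=\Delta([0,\varphi))-\Delta([0,\varphi_0))\le0$. Otherwise $\Phi=[\varphi_0,h)\cup[0,\varphi)$ with $\varphi\le\varphi_0$, and
$$\Delta(\Phi)=\Delta([0,h))-\Delta([0,\varphi_0))+\Delta([0,\varphi))\le\Delta([0,h))=B_{\rho'}-B_\rho.$$
In both cases, the count is at most $1+\max(B_\rho,B_{\rho'})\le m+q+1$. ∎

This order depends on the unknown solution. The algorithm searches over all such orders at once.

**Theorem 5.5.** *On Eulerian networks, $\mathrm{OPT}$ can be computed in time $2^{O(m^{3/2}\log m)}\cdot\min(h,|D|)^{m+5\lceil\sqrt m\rceil+1}\cdot|\mathcal I|^{O(1)}$.*

*Proof.* A *state* consists of

1. a compact set $P$,
2. a record for each element of $P$ whose predecessor or successor in $T$ lies outside $P$, and
3. a number $z_t\in[0,2m]$ for each open step $t$, where at most $m+q+1$ of these numbers are nonzero.

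The number $z_t$ stands for $b_t$ if $t\in P$, and for $d_{t+h}$ if $t+h\in P$.

A *transition* chooses a step $t\in T\setminus P$ and a record for it, at cost $b_t$. It checks (L1) against each neighbor of $t$ in $T$ that lies in $P$. The records of these neighbors are part of the state. It checks that $b_t=z_t$ if $t\in R$ and $t+h\in P$, and that $d_t=z_{t-h}$ if $t-h\in R\cap P$. It then adds $t$ to $P$ and updates the stored data. The transition exists if all checks succeed and the result is a state.

Along a path from $P=\emptyset$ to $P=T$, each condition (L1) or (L2) is checked when the second of its two steps is added. So every such path yields a log of the same cost. By Lemma 5.4, some path has cost $\mathrm{OPT}$. By Lemma 5.2, a cheapest path therefore has cost exactly $\mathrm{OPT}$.

It remains to count the states. Put $r=\min(h,|D|)$. Any $h$ consecutive steps contain at most $r$ elements of $R$ and at most $2r$ elements of $T$.

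- There are at most $|T|(2qr+1)^{4q}$ compact sets.
- At most $4q+1$ records are stored, which gives $m^{O(mq)}$ choices.
- All open steps lie in $[t_0-h,t_0+qh)$, so there are at most $(2m(q+1)r+1)^{m+q+1}$ choices for the numbers $z_t$.

In total, there are at most $m^{O(mq)}\cdot|T|\cdot r^{m+5q+1}$ states, each with at most $|T|\cdot m^{O(m)}$ transitions. The state graph is acyclic, so we find a cheapest path within the claimed time. ∎

This proves Result 1. Together with Corollaries 4.5, 4.6, and 5.3, it also proves Result 3.

### 5.3 The Length Variant on a Single Edge

Döring et al. (2026, Section 5.3) reduce the NP-hard Unary Bin Packing problem to $\ell$-TEDSC on the bidirected path with three vertices. Their instances satisfy $|D|=kh$, so every move of a solution covers a demand. Additional edges are then useless. Hence $\ell$-TEDSC is NP-hard on every fixed connected bidirected network with $n\ge3$.

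**Theorem 5.6.** *$\ell$-TEDSC can be decided in polynomial time if $G$ is a single bidirected edge.*

*Proof.* Let the vertices be $u$ and $v$. We may assume $k\le|D|$. View a schedule as $k$ trains that are present at all times, where $k_u$ of them begin on $u$ and $k_v=k-k_u$ begin on $v$. Call a set $U$ of temporal edges *executable* if, when its edges are carried out step by step, a train stands on the tail of each edge at the beginning of its step. This depends only on $U$, $k_u$, and $k_v$.

Let $U$ contain $a$ edges from $u$ to $v$ and $b$ edges from $v$ to $u$. We claim that the instance is feasible if and only if, for some $k_u$, there is an executable set $U\supseteq D$ with
$$a\le k_u\lceil h/2\rceil+k_v\lfloor h/2\rfloor\qquad\text{and}\qquad b\le k_v\lceil h/2\rceil+k_u\lfloor h/2\rfloor.$$

($\Rightarrow$) Every train alternates directions. It leaves its initial vertex at most $\lceil h/2\rceil$ times and the other vertex at most $\lfloor h/2\rfloor$ times.

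($\Leftarrow$) Keep the trains on each vertex in a first-in-first-out queue, and consider the queue of $u$ followed by the queue of $v$. A departure from $u$ rotates this list by one position. A departure from $v$ leaves it unchanged. So the trains leave $u$ in a fixed cyclic order, beginning with the $k_u$ trains that start there. By the bound on $a$, these trains leave $u$ at most $\lceil h/2\rceil$ times, and the others at most $\lfloor h/2\rfloor$ times. The symmetric statement holds for $v$. So every train has length at most $h$.

In a run of more than $k$ steps without demands, the moves of each train can be replaced by at most one move. These moves fit one after another into the first $k$ steps of the run, and no length increases. So it suffices to consider the relevant steps and the $k$ steps after each of them, at most $(k+1)|D|$ steps in total.

For each $k_u$, we scan these steps in order and maintain the set of pairs $(a,b)$ that are attainable so far. A pair determines the number $k_u-a+b$ of trains on $u$, and thus which edges can be used next. There are polynomially many pairs. ∎

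## 6 Conclusion

On connected bidirected networks, the number of edges determines the complexity of $\tau$-TEDSC. Under SETH, the optimal exponent of $h$ is $(1\pm o(1))m$ on each of them, given a polynomial factor of sufficiently large constant degree.

Three questions remain open. First, if the running time is measured in $|\mathcal I|$ alone, our bounds under SETH only place the exponent between $(1/3-o(1))m$ and $(1+o(1))m$. Second, the shape of the network might still affect the lower-order terms, where our gap is $O(\sqrt m)$ for bipartite networks and $O(m^{2/3})$ in general. Third, our algorithm works on all Eulerian networks, but our lower bound uses reverse edges. We do not know whether it holds for every connected Eulerian network.
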